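# What Channelling Adds to the Better Viewpoint of a Pure Permutation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation problem has a primal and a dual model, and channelling constraints can link the two. The combined model is known to be stronger than the primal not-equals model. We ask whether it is stronger than the *better* of the primal and dual not-equals models, each used alone. We answer this for pure permutation problems, which have arbitrary domains and no side constraints. Consider an unsatisfiable problem with $n$ variables, and search that maintains arc-consistency with optimal dynamic orderings. Under 2-way branching, channelling gains nothing. Under $d$-way branching, a combined search tree with $S$ leaves can be replaced by a tree in one viewpoint with $n^{2^{(1+o(1))\sqrt{2\log S}}}$ leaves. The constant under the root is optimal, and there are problems on which channelling reduces $2^{\Omega(n)}$ leaves to $n^{O(\log n)}$. Finally, if strong $k$-consistency refutes the combined model, then strong $O(k\log(2n/k))$-consistency refutes one of the separate models. This is optimal up to a constant factor for $30\le k\le n$.

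## 1. Introduction

Many problems in scheduling and assignment ask for a bijection between two sets. Either set can supply the decision variables, which gives a primal and a dual model. A modeller can also keep both and connect them by channelling constraints. Hnich, Smith and Walsh (2004) compared these options over all possible domains. They showed that maintaining arc-consistency (MAC) on the channelling constraints can take exponentially less search than MAC on the primal not-equals constraints.

In their example, two values occur in the domain of just one variable. The dual not-equals model refutes this immediately, without any channelling. The example therefore shows the benefit of having a second viewpoint, but it does not show the benefit of linking the two. To isolate that benefit, we should compare the combined model with running the two models side by side, without communication, until one of them finishes.

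We make this comparison for *pure* permutation problems, in which the domains are arbitrary and the permutation is the only constraint. The answer depends on the solving method. For unsatisfiable problems with $n$ variables, and with optimal dynamic orderings in the case of search, we prove the following.

| Method | Combined model | Better separate model |
|---|---|---|
| MAC, 2-way branching | $S$ fails | exactly $S$ fails |
| MAC, $d$-way branching | $S$ fails | at most $n^{2^{(1+o(1))\sqrt{2\log S}}}$ fails |
| Strong $k$-consistency | level $k$ | level $O(k\log(2n/k))$ |

In the second row, the constant under the root cannot be lowered. The third row is tight up to a constant factor for $30\le k\le n$. It can be read as a local Cantor–Schröder–Bernstein theorem: locally consistent injections in both directions give a locally consistent bijection, at the price of a logarithmic factor in the level of consistency.

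Section 2 fixes notation, and Section 3 gives a problem on which the two viewpoints cooperate. Section 4 defines our measures of search. The main results are in Section 5. We then draw consequences for SAT models (Section 6) and injections (Section 7), discuss earlier work (Section 8), and conclude (Section 9).

## 2. Formal Background

We represent domains by a bipartite graph $G$. One side is the set $X$ of primal variables. The other is the set $V$ of values, which also serve as the dual variables. The edge $xv$ stands for both $x=v$ and $d_v=x$. A *pure permutation problem* is such a graph with $|X|=|V|=n$, and its solutions are the perfect matchings. In proofs, the two sides may have different sizes. Exchanging the sides gives the *transpose* of $G$. Logarithms are to base 2 unless marked otherwise.

For $Q\subseteq X$, let $N(Q)$ be the union of the domains in $Q$. The *surplus* of $Q$ is $\sigma(Q)=|N(Q)|-|Q|$. Surplus is submodular:
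$$\sigma(Q\cup Q')+\sigma(Q\cap Q')\le\sigma(Q)+\sigma(Q').$$
We call $Q$ *matchable* if some matching covers it. By Hall's theorem, this holds iff no subset of $Q$ has negative surplus.

We consider three models, indicated by subscripts.

- The *primal* model ($p$) has the variables $X$ and a not-equals constraint on each pair.
- The *dual* model ($d$) is the primal model of the transpose.
- The *combined* model ($c$) contains both, together with the channelling constraints $x=v$ iff $d_v=x$. Hnich et al. denote it by $\neq c\neq$.

In each model, a partial assignment chooses an edge at every assigned variable. It is consistent iff the chosen edges form a matching. In the combined model, an edge may be chosen from both of its ends.

A *$k$-strategy* for a model is a non-empty family of consistent assignments to at most $k$ variables with two properties. It is closed under restriction, and each member with fewer than $k$ variables extends within the family to any further variable. Enforcing strong $k$-consistency computes the largest $k$-strategy, and refutes the model iff there is none (Kolaitis & Vardi, 2000). A value survives iff some $k$-strategy uses it.

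## 3. An Example

The following *parking problem* has a parameter $h\ge2$. Take a complete binary tree of height $h$, and make each of its $2^h-1$ internal nodes a value. At each of its $2^h$ leaves, put a *group* of three variables and two private values. The domain of a variable consists of its group's private values and all $h$ ancestors of the group. This gives one more variable than there are values. To balance the sides, add $2^h$ *padding* variables whose common domain is a set of $2^h+1$ new values. The result is an unsatisfiable permutation problem with $n=2^{h+2}$.

The combined model has a short refutation. Branch on the dual variable at the root. The chosen primal variable lies below one child of the root, so move to the other child and repeat. After $h$ steps we reach a group whose ancestors have all been taken by other groups. Its three variables now share two values, and two fails finish the branch. A node at height $i$ has $3\cdot2^i$ edges, so the total number of fails is at most
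$$2\prod_{i=1}^h 3\cdot 2^i\;\le\;2^{(h+3)^2/2}. \tag{1}$$

This search branches on dual variables and fails on primal ones. We show in Section 5.2 that, with $d$-way branching, neither viewpoint can imitate it alone.

## 4. Measures of Search

For a matching $F$, let $G|F$ be the graph obtained by deleting the vertices that $F$ covers. Thus $G|e$ is the result of making the assignment $e$, and $G-e$ is the result of forbidding it. A *subproblem* of $G$ is a graph obtained from some $G|F$ by deleting edges.

A *refutation tree* in a model has $G$ at its root. A node labelled by a graph $H$ is of one of the following kinds.

- A *leaf*: some variable of the model has no edge in $H$.
- A *$d$-way node*: for some variable of the model, there is a child $H|e$ for each edge $e$ at that variable. If there is just one such edge, this is a *unit node*.
- A *2-way node*: for some edge $e$, there is a positive child $H|e$ and a negative child $H-e$.

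Let $T(G)$ be the least number of leaves in a tree whose internal nodes are $d$-way nodes. Let $B(G)$ be the least number of leaves in a tree whose internal nodes are 2-way or unit nodes. Among trees of the second kind, let $R(G)$ be the least possible maximum number of positive children on a path from the root. Each measure is infinite if there is no tree.

Arc-consistency performs exactly the unit steps of the model (Hnich et al., 2004, Section 5.1). By the first part of the next lemma, it never hurts to perform these steps at once. So $B$ and $T$ count the fails of MAC with 2-way and $d$-way branching, under optimal dynamic orderings. Also, arc-consistency refutes a model iff $R=0$, and singleton arc-consistency refutes it iff $R\le1$.

**Lemma 1** *Let $\mu$ be $B$, $T$ or $R$.*

1. *If $H$ is a subproblem of $G$, then $\mu(H)\le\mu(G)$ in each model.*
2. *If every primal variable of $G$ occurs in $H$ with the same or a smaller domain, then $\mu_p(H)\le\mu_p(G)$.*
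3. *For a disjoint union, $\mu_c(G_1+G_2)\ge\min\{\mu_c(G_1),\mu_c(G_2)\}$.*

**Proof:** Each part is an induction on a refutation tree.

To show the first part, let $H$ arise from $G|F$. At a 2-way node on $e$, pass to the positive child if $e\in F$, keep the node if $e$ is an edge of $H$, and pass to the negative child otherwise. At a $d$-way node whose variable is covered by $F$, pass to the corresponding child. At any other $d$-way node, keep the children whose edges lie in $H$. If there are none, the node becomes a leaf. Leaves remain leaves. The second part follows by the same pruning, without the cases that involve $F$.

To show the third part, suppose that the root acts on $G_1$. If the root is a leaf, then $G_1$ is itself refuted by a leaf. If some subtree below the root costs at least $\mu_c(G_2)$, so does the whole tree. Otherwise, by induction, the subtree at each child $H+G_2$ costs at least $\mu_c(H)$. The whole tree then costs at least $\mu_c(G_1)$. □

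Call a graph *overloaded* if it has more primal variables than values, and some matching covers all the values. Call it *critical* if, in addition, each primal variable is missed by some such matching. The next lemma is a coarse form of the decomposition of Dulmage and Mendelsohn (1958).

**Lemma 2** *If $X$ is not matchable, the vertices of $G$ split into induced subgraphs $G_1$ and $G_2$ such that $G_1$ is critical, $G_2$ has a matching covering its primal variables, and no edge joins a primal variable of $G_1$ to a value of $G_2$. If $G$ is overloaded, then $G_2$ has a perfect matching.*

**Proof:** Take a maximum matching $M$. Let $G_1$ consist of the vertices reachable by alternating paths from uncovered primal variables. Every neighbour of a reached primal variable is reached. Every reached value is covered by $M$, since $M$ is maximum. No edge of $M$ joins $G_1$ to $G_2$. Switching $M$ along an alternating path frees any chosen primal variable of $G_1$, so $G_1$ is critical. The rest of $M$ covers the primal variables of $G_2$. If $G$ is overloaded, it also covers the values of $G_2$. □

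These lemmas give two reductions. First, let $G$ be an unsatisfiable permutation problem. Then $G_1$ and the transpose of $G_2$ are overloaded, and $G_1+G_2$ is a subproblem of $G$. Hence
$$\mu_c(G)\ge\min\{\mu_c(G_1),\mu_c(G_2)\},\qquad \mu_p(G)\le\mu_p(G_1),\qquad \mu_d(G)\le\mu_d(G_2). \tag{2}$$
Second, let $G$ be overloaded. Then $G_1$ is a subproblem of $G$, and
$$\mu_c(G_1)\le\mu_c(G),\qquad \mu_p(G)\le\mu_p(G_1). \tag{3}$$

**Lemma 3** *If $G$ is critical, then $G|e$ and $G-e$ are overloaded for every edge $e$. In particular, every value has at least two edges.*

**Proof:** Let $e=xv$, and take a matching that covers the values and misses $x$. It lies in $G-e$. Removing its edge at $v$ gives a matching that covers the values of $G|e$. □

## 5. Theoretical Comparison

Any refutation of the primal or the dual model is also a refutation of the combined model. We now determine how far the converse holds.

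### 5.1 2-Way Branching and Singleton Arc-Consistency

With 2-way branching, the converse holds exactly.

**Theorem 1** *On an unsatisfiable pure permutation problem:*
$$B_c=\min\{B_p,B_d\}\qquad\text{and}\qquad R_c=\min\{R_p,R_d\}.$$

**Proof:** Let $\mu$ be $B$ or $R$. By (2) and symmetry, it suffices to show that $\mu_p(G)\le\mu_c(G)$ for overloaded $G$. We use induction on the number of vertices plus edges. By (3), we may assume that $G$ is critical.

Consider the root of an optimal combined tree. By Lemma 3, no dual variable has fewer than two edges. If the root is a leaf or a unit node, it therefore concerns a primal variable. If it is a 2-way node, it is equally available in the primal model. Any children are overloaded, again by Lemma 3. By induction, their subtrees can be replaced by primal trees of no greater cost. □

In particular, singleton arc-consistency refutes the combined model iff it refutes one of the separate models.

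### 5.2 $d$-Way Branching

With $d$-way branching, the primal model cannot ask directly which variable takes a given value. It can try the candidates one at a time. Alternatively, it can search as if the value were absent until some variable takes it. We obtain a general bound by balancing these two methods.

**Theorem 2** *On an unsatisfiable pure permutation problem with $n\ge2$ variables, let $S=T_c$ and $r=\lceil\sqrt{2\log S}\,\rceil$. Then:*
$$\min\{T_p,T_d\}\le S\cdot n^{3r2^r}.$$

**Proof:** We first bound the cost of the two methods on a graph $H$ with at most $n$ vertices on each side. For an edge $e=xv$, branch on $x$. Every child other than $H|e$ is a subproblem of $H-e$, so
$$T_p(H)\le T_p(H|e)+n\,T_p(H-e). \tag{4}$$

Now let $v$ be a value with at least one edge. Let $m$ be the maximum of $T_p(H|e)$ over the edges at $v$, and let $H_0$ be $H$ without those edges. By Lemma 1(2),
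$$T_p(H_0)\le T_p(H|e)\quad\text{for every edge $e$ at $v$.} \tag{5}$$
An optimal tree for $H_0$ thus has at most $m$ leaves. It has at most $nm$ nodes, since the nodes on a path concern distinct primal variables. Run this tree on $H$. Each node, including each leaf, gains at most one child, in which its variable takes $v$. That child is a subproblem of some $H|e$, and so costs at most $m$. Hence
$$T_p(H)\le nm^2. \tag{6}$$

Next we define the exponent. Let $\Phi(\ell)$ be the sum of the first $\ell$ terms of the sequence $1,2,2,4,4,4,\dots$, in which $2^{j-1}$ occurs $j$ times. For $\ell\ge1$, let $\rho$ be least such that $\ell\le\rho(\rho+1)/2$. Then
$$\Phi(\ell)=\Phi(\ell-1)+2^{\rho-1}=2\Phi(\ell-\rho)+2^\rho-1. \tag{7}$$
For the last expression, remove one copy of each of $1,2,\dots,2^{\rho-1}$ from the sum, and halve the remaining terms. We also have
$$\ell-\rho+1\le\rho(\rho-1)/2+1\le2^{\rho-1}. \tag{8}$$

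We claim that every overloaded $G$ with at most $n$ primal variables satisfies
$$T_p(G)\le S\,n^{3\Phi(\ell)},\qquad\text{where } S=T_c(G)\text{ and }\ell=\lfloor\log S\rfloor.$$
This bound increases with $S$, and $\Phi(\ell)\le\sum_{j\le r}j2^{j-1}\le r2^r$. So the claim implies the theorem, by (2) and symmetry.

To show the claim, we use induction on the number of vertices. By (3), we may assume that $G$ is critical. Consider the root of an optimal combined tree. By Lemma 3, its children are overloaded. If the root is a leaf, it concerns a primal variable and we are done. If it branches on a primal variable, we sum the inductive bounds for the children.

Otherwise it branches on a value $v$ with edges $e_1,\dots,e_\Delta$, where $\Delta\ge2$. Put $S_j=T_c(G|e_j)$ and $t_j=T_p(G|e_j)$, and order the edges so that $S_1\ge\dots\ge S_\Delta$. Then $\sum_jS_j=S$ and $S_j\le S/j$.

Apply (4) to $e_1,e_2,\dots$ in turn, for at most $2^\rho-1$ edges. If edges at $v$ remain, finish with (6). If none remain, finish with (5) for $e_\Delta$. In the latter case, $t_\Delta$ has coefficient $n^{\Delta-1}+n^\Delta\le n^{2^\rho}$. In both cases,
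$$T_p(G)\le t_1+\sum_{2\le j<2^\rho}n^{2^\rho}t_j+\sum_{j\ge2^\rho}n^{2^\rho}t_j^2,$$
where the sums run over $j\le\Delta$. It suffices to bound the $j$th term by $S_j\,n^{3\Phi(\ell)}$.

For $j=1$, this follows from the induction hypothesis. For $2\le j<2^\rho$, we have $S_j\le S/2$. The term is then at most $S_j\,n^{2^\rho+3\Phi(\ell-1)}$, which suffices by (7). For $j\ge2^\rho$, we have $S_j<2^{\ell-\rho+1}\le n^{\ell-\rho+1}$. The term is then at most $S_j$ times $n$ to the power
$$2^\rho+(\ell-\rho+1)+6\Phi(\ell-\rho)\;\le\;3\cdot2^{\rho-1}+6\Phi(\ell-\rho)\;\le\;3\Phi(\ell),$$
by (8) and (7). □

So a combined tree of polynomial size gives a tree of size $2^{n^{o(1)}}$ in one viewpoint. Once the combined tree has size $n^{O(\log n)}$, both separate models can need exponential trees.

**Theorem 3** *On the parking problem with $h\ge2$ and $n=2^{h+2}$ variables:*
$$T_c\le2^{(h+3)^2/2}\qquad\text{and}\qquad\min\{T_p,T_d\}\ge2^{2^h}=2^{n/4}.$$

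**Proof:** The first bound is (1).

To show the bound on $T_p$, take any primal refutation tree and follow the paths that obey these rules.

- The padding variables follow a fixed matching.
- The first variable assigned in a group takes either of its private values.
- The second takes the other private value.
- The third takes its lowest free ancestor.

Every such path continues to a leaf of the refutation tree. The variable that fails there must be the third of its group. We count this failure as its turn.

Say that a third variable *escapes* a subtree of the binary tree if, at its turn, all its ancestors in that subtree are taken. We claim that it can do so only when the third variables of all other groups in the subtree have had their turns. This is trivial for a single group. Suppose that $x$ escapes a subtree with root $a$, and that $a$ was taken earlier by $y$. Both $x$ and $y$ escaped the child subtrees that contain them. By induction, each came last in its child subtree. They therefore lie in different child subtrees, and the claim follows.

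The failing variable escapes the whole binary tree. So every path that we follow has assigned a first variable in each of the $2^h$ groups, and each of these assignments allowed two choices. This gives at least $2^{2^h}$ leaves.

To show the bound on $T_d$, note that the same rules place all but one of the third variables. They thus give a matching that covers all values outside the padding. Fixing this matching leaves $2^h+1$ dual variables with a common domain of size $2^h$. By Lemma 1(1), $T_d\ge(2^h)!\ge2^{2^h}$. □

The constant under the root in Theorem 2 is therefore optimal. If we could replace $\sqrt{2\log S}$ by $\sqrt{(2-\varepsilon)\log S}$, the parking problem would have $\log\min\{T_p,T_d\}=o(2^h)$.

### 5.3 Strong $k$-Consistency

A search tree remembers all its decisions, whereas $k$-consistency considers only $k$ assignments at a time. This calls for a different argument. We identify a family of sets of variables, show that a primal strategy makes all of them matchable, and then use this fact to build a combined strategy.

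Fix $1\le k\le n$ and a graph with at most $n$ primal variables. The *small* sets are the least family of subsets of $X$ that contains $\emptyset$ and is closed under the following rule:

> If $A$ is small, $A'$ is small or a singleton, $Q\subseteq A\cup A'$ and $\sigma(Q)\le k$, then $Q$ is small.

Small sets may have many elements. Only their surplus is bounded.

**Lemma 4** *Suppose that the primal model has a $K$-strategy, where $K\ge2$. If $Q\subseteq X$ has an ordering whose proper prefixes all have surplus at most $K-2$, then $Q$ is matchable.*

**Proof:** Suppose not, and choose $Z\subseteq Q$ of minimum surplus. Then $\sigma(Z)<0$. For each prefix $P$,
$$\sigma(Z\cap P)\le\sigma(P)+\sigma(Z)-\sigma(Z\cup P)\le\sigma(P).$$
So the induced ordering $z_1,z_2,\dots$ of $Z$ satisfies the same bound. Let $Z_i=\{z_1,\dots,z_i\}$, and let $Z_m$ be the first prefix of negative surplus. Adding a variable lowers the surplus by at most one, so $\sigma(Z_m)=-1$.

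For $i=m,\dots,0$, we find a member $F_i$ of the strategy that assigns exactly $\sigma(Z_i)+1$ variables, all outside $Z_i$, to values in $N(Z_i)$. Take $F_m=\emptyset$. Given $F_i$, which has fewer than $K$ variables, extend it to $z_i$. Now $\sigma(Z_i)+2$ variables outside $Z_{i-1}$ take distinct values in $N(Z_i)$. Only $\sigma(Z_i)-\sigma(Z_{i-1})+1$ values of $N(Z_i)$ lie outside $N(Z_{i-1})$. We can therefore restrict the assignment to obtain $F_{i-1}$.

But $F_0$ assigns a value in $N(\emptyset)=\emptyset$, which is impossible. □

**Lemma 5** *Let $K=4k\lceil\log(2n/k)\rceil+2$. If the primal model has a $K$-strategy, then every small set is matchable.*

**Proof:** Put $g=\lceil\log(n/k)\rceil$ and $L=(4g+2)k$, so that $K-2=L+2k$. List the small sets as $Q_0=\emptyset,Q_1,\dots$, each obtained by the rule from earlier ones. We show by induction on $t$ that $Q_t$ has an ordering whose prefixes all have surplus at most $L$. By Lemma 4, such a set is matchable. The case $t=0$ is trivial.

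We first show that $Q_i\cup Q_t$ is matchable for every $i<t$. Let $Q_t\subseteq A\cup A'$ as in the rule. Concatenate the orderings of $Q_i$, $A$ and $A'$, omitting repeats. Each proper prefix is the union of at most two earlier small sets and a prefix of another. By submodularity, $\sigma(C\cup P)\le\sigma(C)+\sigma(P)$ whenever $P$ is matchable. Each proper prefix thus has surplus at most $2k+L$, and Lemma 4 applies.

In particular, $Q_t$ is matchable. Since $\sigma(Q_i\cup Q_t)\ge0$, submodularity also gives
$$\sigma(Q_i\cap Q_t)\le2k\qquad\text{for all }i\le t. \tag{9}$$

Fix a matching of $Q_t$, and write $M(y)$ for the value that it gives to $y$. For $Z\subseteq Q_t$, let
$$\partial Z=\{y\in Q_t\setminus Z: M(y)\in N(Z)\}.$$
The set $N(Z)$ consists of $M(Z)$, $M(\partial Z)$, and some of the $\sigma(Q_t)\le k$ unmatched values of $N(Q_t)$. Hence
$$|\partial Z|\le\sigma(Z)\le|\partial Z|+k. \tag{10}$$

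We claim that every $Y\subseteq Q_t$ with $|Y|\le2^jk$ has an ordering whose prefixes $P$ satisfy $|Y\cap\partial P|\le(4j+1)k$. With $Y=Q_t$ and $j=g$, the claim and (10) give the bound $L$ that we need.

To show the claim, we use induction on $j$. It is trivial if $|Y|\le k$, so assume that $|Y|>k\ge1$. Let $i$ be least such that $|Q_i\cap Y|>|Y|/2$. Then $0<i\le t$. Write $Q_i\subseteq C\cup C'$ as in the rule, and split $Y$ into
$$Y_1=Y\cap C,\qquad Y_2=(Y\cap Q_i)\setminus C,\qquad Y_3=Y\setminus(C\cup Q_i).$$
Each part has at most $|Y|/2$ elements, by the choice of $i$ and because $Y_2\subseteq C'$. Order each part by induction, and concatenate the parts in this order.

Let $P$ be a prefix, and let $y\in Y\cap\partial P$. Then $M(y)$ is in the domain of some $z\in P$. If $z$ and $y$ lie in the same part, it is the single part that $P$ cuts. By induction, there are at most $(4j-3)k$ such $y$. Otherwise $z$ lies in an earlier part than $y$. Then $y\in\partial(C\cap Q_t)$ if $z\in Y_1$, and $y\in\partial(Q_i\cap Q_t)$ if $z\in Y_2$. By (9) and (10), there are at most $4k$ such $y$. This proves the claim. □

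**Lemma 6** *If some matching covers all the values, and every small set is matchable, then the combined model has a $k$-strategy.*

**Proof:** For a matching $F$ with at most $k$ edges, write $N_F$ and $\sigma_F$ for neighbourhood and surplus in $G|F$. Smallness always refers to $G$. Call $F$ *good* if

(a) $F$ extends to a matching that covers all the values, and

(b) $\sigma_F(Q)\ge0$ for every small set $Q$ of variables of $G|F$.

Since $\sigma(Q)\le\sigma_F(Q)+|F|$, we have
$$\sigma_F(Q)\le0\quad\Longrightarrow\quad\sigma(Q)\le k. \tag{11}$$
Thus (b) extends to all subsets of small sets that lie in $G|F$, because a subset that violated it would itself be small.

The empty matching is good. Good matchings are also closed under deleting an edge $xv$. Indeed, if $F$ is good and $Q$ is a small set in $G|(F-xv)$, then $\sigma_{F-xv}(Q)\ge\sigma_F(Q\setminus\{x\})\ge0$.

Now let $F$ be good, with $|F|<k$. We show that $F$ extends by one edge to a good matching that covers any given vertex of $G|F$.

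Call a small set $Q$ in $G|F$ *tight* if $\sigma_F(Q)=0$. If $Q$ and $Q'$ are tight, then $\sigma_F(Q\cup Q')\le-\sigma_F(Q\cap Q')\le0$. The union is small by (11), and so it is tight by (b). There is therefore a largest tight set $Z$, possibly empty. By Hall's theorem, there is a matching $M_Z$ of $Z$ onto $N_F(Z)$.

Call an edge $e=xv$ of $G|F$ *safe* if $e\in M_Z$, or if $x\notin Z$ and $v\notin N_F(Z)$. Adding a safe edge preserves (b). For suppose that $Q$ is small and $\sigma_{F+e}(Q)<0$. Then $Q$ is tight and $v\in N_F(Q)$. It follows that $Q\subseteq Z$ and $e\in M_Z$. But then $M_Z-e$ matches $Q$ in $G|(F+e)$, a contradiction.

Take a matching as in (a), and replace its edges at $N_F(Z)$ by $M_Z$. The result $M$ is a matching, since the variables of $Z$ have no other neighbours in $G|F$. It contains $F$ and covers all the values, and its edges outside $F$ are safe. So we can extend $F$ to any vertex that $M$ covers.

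A vertex missed by $M$ is a primal variable $x\notin Z$. It has a neighbour $v\notin N_F(Z)$ in $G|F$. Otherwise $\sigma_F(Z\cup\{x\})=-1$, and this set would be small by (11), contrary to (b). The edge $xv$ is safe. Reassigning $v$ to $x$ in $M$ shows that (a) is also preserved.

The assignments to at most $k$ variables whose chosen edges form a good matching are therefore a $k$-strategy. □

**Theorem 4** *On a pure permutation problem with at most $n$ variables, let $1\le k\le n$ and $K=4k\lceil\log(2n/k)\rceil+2$. Then:*

1. *If strong $k$-consistency refutes the combined model, strong $K$-consistency refutes the primal or the dual model.*
2. *If strong $k$-consistency removes an edge in the combined model, strong $(K+1)$-consistency removes it in the primal or the dual model.*

**Proof:** To show the first part, suppose that $G$ is unsatisfiable and that both separate models have $K$-strategies. Split $G$ by Lemma 2. The primal variables of $G_1$ have the same domains in $G_1$ as in $G$, so the primal strategy restricts to $G_1$. By Lemmas 5 and 6, $G_1$ has a combined $k$-strategy. The same argument applies to the dual strategy and the transpose of $G_2$. Using the two strategies independently gives a combined $k$-strategy for $G$.

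To show the second part, suppose that both separate models have $(K+1)$-strategies that use $e$. In each, the members that contain $e$ give a $K$-strategy for $G|e$. By the first part, $G|e$ has a combined $k$-strategy. Letting both ends of $e$ choose $e$ gives a combined $k$-strategy for $G$ that uses $e$. □

The logarithmic factor is necessary. In particular, no fixed level of consistency on the separate models matches strong 30-consistency on the combined model.

**Theorem 5** *For all integers $s,h\ge1$, there is a pure permutation problem with $4s\cdot6^h$ variables such that strong $30s$-consistency refutes the combined model, but strong $sh$-consistency refutes neither separate model.*

**Proof:** A *block* is a set of $10s$ values. We define a network $\mathcal N_h(U,W)$ with two *terminal* blocks $U$ and $W$.

- $\mathcal N_0(U,W)$ consists of $2s$ variables with domain $U\cup W$.
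- $\mathcal N_h(U,W)$ has a new *inner* block $C$ and six children. Children 1–3 are copies of $\mathcal N_{h-1}(U,C)$, and children 4–6 are copies of $\mathcal N_{h-1}(W,C)$. The children have disjoint variables and disjoint inner blocks.

The network has $m=2s\cdot6^h$ variables, and $m-2s$ values in inner blocks. Our problem is $\mathcal N_h(U,W)$ with $U$ and $W$ deleted, together with $m$ padding variables whose common domain is a set of $m+2s$ new values.

To show that the combined model is refuted, suppose that it has a $30s$-strategy. Say that a member *starves* a subnetwork if it assigns exactly the dual variables of the subnetwork's undeleted terminal blocks, and fewer than $2s$ of these choose a variable of the subnetwork. The empty assignment starves the whole network.

Given a member that starves a subnetwork of positive height, extend it to the $10s$ dual variables of that subnetwork's block $C$. Fewer than $12s$ dual variables now choose a variable of the subnetwork. So a restriction of the member starves one of the six children. Eventually we starve a copy of $\mathcal N_0$. One of its $2s$ variables is then chosen by none of the values in its domain. The member has at most $20s$ variables and cannot be extended to this variable, a contradiction.

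To show that the primal model is not refuted, we work with *placements*. These are partial maps that send each variable to one of its two blocks. For $\alpha+\beta=2s$, an *$(\alpha,\beta)$-completion* of a placement is a total placement that extends it, with $\alpha$ variables in the first terminal, $\beta$ in the second, and exactly $10s$ in each inner block.

For $0\le a,b\le s$, we construct a family $\mathcal H_h(a,b)$ of placements of $\mathcal N_h(U,W)$ with four properties.

(i) It is closed under restriction.

(ii) It contains every placement of at most $s$ variables that puts at most $a$ in $U$ and at most $b$ in $W$.

(iii) Every member has an $(\alpha,\beta)$-completion whenever $\alpha\ge a$, $\beta\ge b$ and $\alpha+\beta=2s$.

(iv) Every member with fewer than $sh$ variables extends within the family to any further variable.

For $h=0$, take all placements with at most $a$ variables in $U$ and at most $b$ in $W$. The four properties are immediate.

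For $h>0$, write $F_i$ for the restriction of $F$ to child $i$. We put $F$ in $\mathcal H_h(a,b)$ if there are integers $a_1,\dots,a_6\ge0$ and an *exceptional* child $j$ such that:

- $a_1+a_2+a_3\le a$ and $a_4+a_5+a_6\le b$;
- $F_i\in\mathcal H_{h-1}(a_i,s)$ for every $i\ne j$;
- $F_j$ has an $(a_j,2s-a_j)$-completion.

By (iii) for the children, the second condition on a child implies the third. So if all six children satisfy the second condition, any of them may be named exceptional.

Property (i) is clear. For (ii), let $a_i$ be the number of variables that $F_i$ places in its first terminal, and apply (ii) to each child.

For (iii), choose $\alpha_j=a_j$ and $a_i\le\alpha_i\le s$ for $i\ne j$, so that $\alpha_1+\alpha_2+\alpha_3=\alpha$ and $\alpha_4+\alpha_5+\alpha_6=\beta$. This is possible because each triple has at least two children that are not exceptional, so its sum can take every value from the sum of its $a_i$ up to $2s$. Give each child $i$ an $(\alpha_i,2s-\alpha_i)$-completion. The block $C$ receives $12s-\alpha-\beta=10s$ variables, as required.

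For (iv), let the new variable lie in child $i$. There are three cases.

- If $i=j$, follow the completion of $F_j$.
- If $i\ne j$ and $|F_j|\ge s$, then $|F_i|<s(h-1)$. Apply (iv) to child $i$.
- If $i\ne j$ and $|F_j|<s$, then $F_j\in\mathcal H_{h-1}(a_j,s)$ by (ii). Name $i$ exceptional instead, and use the first case.

This completes the construction. By (iii), the members of $\mathcal H_h(0,0)$ avoid $U$ and $W$ and never overfill a block. Take all assignments to at most $sh$ variables that induce such a placement and follow a fixed matching on the padding. They form a primal $sh$-strategy, since a newly placed variable can always take a free value in its block.

To show that the dual model is not refuted, note that any completion gives a matching that covers all the inner values. Let these dual variables follow that matching. The dual variables of the padding have a common domain of size $m\ge sh$, so they can always choose an unused element. This gives a dual $sh$-strategy. □

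For $30\le k\le n$, take $s=\lfloor k/30\rfloor$ and $h=\lfloor\log_6(n/(4s))\rfloor\ge1$, and add isolated edges to reach $n$ variables. Then $sh=\Omega(k\log(2n/k))$. So Theorem 4 is optimal up to a constant factor throughout this range.

### 5.4 Side Constraints

The restriction to pure problems cannot be dropped. Let $x_1,\dots,x_m$ have domain $\{1,\dots,m\}$, and let $y$ and $y'$ have domain $\{a,b\}$. Forbid $y=a$ together with any assignment to $x_1$. Forbid $y=b$ together with any assignment of the value 1. These are binary constraints in both viewpoints, and we post them in both.

In the combined model, arc-consistency removes $y=a$ on the primal side and $d_b=y$ on the dual side, and so refutes the problem. In the primal model, setting $y=b$ and $y'=a$ leaves $m$ variables with a common domain of size $m-1$. The opposite setting does the same in the dual model. Each separate model thus has an $(m-1)$-strategy.

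## 6. SAT Models

The primal SAT model of Hnich et al. has a Boolean variable for each edge. Its clauses say that each primal variable takes a value and that no two chosen edges meet. Their channelling SAT model adds a clause for each value, saying that it is taken. In proof complexity, these are the functional and the onto functional pigeonhole formulas of $G$.

Splitting on a Boolean variable is a 2-way node, and unit propagation performs the unit steps. So $B_p$ and $B_c$ are the least numbers of conflicts that the Davis-Putnam procedure, without learning, needs on the two formulas. The proof of Theorem 1 shows that these numbers are equal on every overloaded graph. For this procedure and these graphs, any lower bound for the functional formula holds unchanged for the onto functional formula. No assumption on expansion or degree is needed.

## 7. Injective Mappings

A pure injection problem $G$ has $n$ variables and $m>n$ values. It becomes a permutation problem $G^+$ if we add $m-n$ dummy variables with full domains. With 2-way branching, channelling in $G^+$ can help only when the primal search is already exponential in the number of dummies.

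**Theorem 6** *On an unsatisfiable pure injection problem with $n$ variables and $m>n$ values:*
$$\min\{B_p(G),\,2^{m-n-1}\}\le B_c(G^+)\le B_p(G).$$

**Proof:** The upper bound follows from Lemma 1(2). For the lower bound, Theorem 1 lets us treat the two viewpoints of $G^+$ separately.

To show that $B_p(G^+)\ge B_p(G)$, split $G$ by Lemma 2 and match the primal variables of $G_2$ within $G_2$. This leaves more than $m-n$ values of $G_2$ free, so we can match the dummies there too. The remaining subproblem $H$ has just the primal variables of $G_1$, with their original domains. By Lemma 1, $B_p(G^+)\ge B_p(H)\ge B_p(G)$.

To show that $B_d(G^+)\ge2^{m-n-1}$, note that every dual domain contains the $m-n$ dummies. If all dual domains at a node have size at least $\delta\ge2$, that node must be a 2-way node. In both children, all dual domains have size at least $\delta-1$. The bound follows by induction on $\delta$. □

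## 8. Related Work

Geelen (1992) proposed using both viewpoints of a permutation, and Cheng et al. (1999) developed redundant modelling with channelling constraints. The models studied here, and the idea of comparing them over all domains, are those of Hnich et al. (2004). Choi, Lee and Stuckey (2007) give conditions under which an individual constraint adds no propagation to a combined model. Our question is different, since we remove the link between the models and choose the viewpoint separately for each instance.

Hwang and Mitchell (2005) compared 2-way and $d$-way branching under optimal orderings, and separated them exponentially. We use the same notion of cost, but fix the branching scheme and vary the model.

The closest simulation result that we know is due to Buss and Pitassi (1997). They showed that onto clauses shorten resolution proofs of the pigeonhole principle at most polynomially, on complete bipartite graphs and without the functional clauses. Lower bounds for graph pigeonhole formulas were proved on expanders by Ben-Sasson and Wigderson (2001). Lower bounds with both functional and onto clauses were proved by Razborov (2004), Itsykson et al. (2016) and de Rezende et al. (2019). These bounds apply to unrestricted resolution, under assumptions on degree or expansion. Our results concern more limited methods, but compare the models on every domain graph.

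Several of our ingredients are classical. The halving argument in Lemma 5 adapts the separator argument that bounds pathwidth in terms of treewidth (see Bodlaender et al., 1995). The largest tight set in Lemma 6 plays the part of the closure used in expander arguments (see de Rezende et al., 2019). The exceptional child in Theorem 5 follows the pattern of lower bounds for pebbling trees (Paterson & Hewitt, 1970). The rule in Theorem 3 is the parking process on a tree (Lackner & Panholzer, 2016). The numbers $\Phi(\ell)$ are those of Frame and Stewart (1941) for the Tower of Hanoi with four pegs.

## 9. Conclusions

We have compared the combined model of a pure permutation problem with the better of its two not-equals models. On unsatisfiable problems with optimal orderings, channelling saves nothing under 2-way branching. Under $d$-way branching, it can reduce $2^{\Omega(n)}$ fails to quasi-polynomially many, but never to polynomially many. For strong $k$-consistency, it can lower the level needed by a logarithmic factor, and by no more.

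These results help to locate the benefit seen in practice. When channelling shrinks a 2-way refutation below what either viewpoint achieves, the cause must be the side constraints or the branching heuristic. We have not analysed particular heuristics, and a second viewpoint may well make a good tree easier to find. We also leave open the case of clause learning: can the onto clauses shorten unrestricted resolution proofs superpolynomially on some overloaded graph?
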